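# A Short Proof of the Triplex Inequality for Dependent and Unbounded Summands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The triplex inequality of Jiang (2009) bounds the deviation probability of a sum of dependent, unbounded random variables by an exponential term, a dependence term and a tail term. Its proof truncates the summands, splits the sum into $m$ martingales and a remainder, and applies the Azuma-Hoeffding inequality to each martingale. This paper gives a direct proof that needs none of these steps. We compute the covariance of the sum with the signed indicator of the deviation event. One identity then produces all three terms, and the only nontrivial estimate follows from Taylor's formula and the Cauchy-Schwarz inequality. The proof quotes no concentration inequality, and it improves each of the three terms.

**Keywords:** dependence, martingale variation, mixingale, probability bound, triplex inequality

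## 1. Introduction

Performance guarantees for empirical risk minimization rest on showing that an average of losses is unlikely to be far from its mean. For time series data, these losses are usually dependent and often unbounded. Let $\{\mathcal F_t\}_{-\infty}^{\infty}$ be a filtration, and let the loss $\rho_t$ be integrable and $\mathcal F_t$-measurable. Given positive integers $n,m$ and a level $C>0$, write

$$
S=\sum_{t=1}^n(\rho_t-E\rho_t),\qquad
D=\frac1n\sum_{t=1}^nE\big|E(\rho_t|\mathcal F_{t-m})-E\rho_t\big|,\qquad
T=\frac1n\sum_{t=1}^nE|\rho_t|I(|\rho_t|>C).
$$

Here $D$ measures the dependence at lag $m$, and $T$ measures the tails beyond $C$. The main theorem of Jiang (2009, Theorem 1) is the 'triplex inequality'

$$
P[|S|>n\varepsilon]\le 2m\,e^{-n\varepsilon^2/(288m^2C^2)}+6D/\varepsilon+15T/\varepsilon, \tag{1}
$$

asserted for every $\varepsilon>0$ for which the right hand side exists and is at most one. It is the basis of that paper's uniform deviation bounds for high dimensional time series.

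The original proof decomposes $S$ into pieces and bounds the probability that each piece is large. We will instead work with a single bounded martingale, which tracks the deviation event itself. If the event has probability $p$, this martingale has $L_1$ norm at most $p$, and a convexity argument limits how much it can move. The result is an inequality for $p$ that can be solved at once.

Section 2 states a stronger form of (1) and proves it. The whole proof is in Section 2.3, which can be read directly after the statement. Section 3 records that the same argument handles finitely many losses together. Section 4 compares the proof with earlier ones and credits the ideas it draws on, chiefly from Neyman (2013) and Marton (1986, 1996).

## 2. An Inequality

**Theorem 1** *Let $\{\mathcal F_t\}_{-\infty}^{\infty}$ be a filtration, and let $\rho_t$ be integrable and $\mathcal F_t$-measurable for $t=1,\dots,n$. For all $\varepsilon,C>0$ and every positive integer $m$, with $S,D,T$ as above,*

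$$
P[|S|>n\varepsilon]\le\max\left\{2e^{-n\varepsilon^2/(24mC^2)},\ \frac{2D+4T}{\varepsilon}\right\}. \tag{2}
$$

### 2.1 Remarks

1. Theorem 1 contains (1) at full strength. If the right hand side of (1) is finite, then $T<\infty$, so $\rho_1,\dots,\rho_n$ are integrable. The first entry of the maximum in (2) is at most the first term of (1), and the second entry is at most the sum of the other two terms. The proviso that the bound be at most one is not needed.

2. If $|\rho_t|\le C$, then $T=0$, and (2) implies the bound $2me^{-n\varepsilon^2/(32m^2C^2)}+2D/\varepsilon$ of Jiang (2009, Lemma 1). So (2) can replace both of the pointwise inequalities used in that paper's applications.

3. The Azuma-Hoeffding inequality for martingale differences bounded by $C$ comes out of the proof, with a weaker constant. In that case we can take $m=1$ and $D=T=0$, and inequality (5) below gives $P[|S|>n\varepsilon]\le 2e^{-n\varepsilon^2/(6C^2)}$. The classical bound has $2$ in place of $6$ (Hoeffding, 1963; Azuma, 1967).

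### 2.2 An Example for the Exponential Term

The exponent in (2) is proportional to $n/m$, while that in (1) is proportional to $n/m^2$. The order $n/m$ is the best possible. Let $\{\xi_j\}_{-\infty}^{\infty}$ be independent symmetric signs, let $\rho_t=C\xi_{\lceil t/m\rceil}$, and let $\mathcal F_t$ be generated by $\{\rho_s\}_{s\le t}$. Then $\rho_t$ is independent of $\mathcal F_{t-m}$, and $D=T=0$. Take $\varepsilon=C/2$ and let $n$ be a multiple of $m$. Since $|S|=nC$ whenever $\xi_1,\dots,\xi_{n/m}$ agree, we have

$$
2e^{-(\ln 2)n/m}\le P[|S|>n\varepsilon]\le 2e^{-n/(96m)},
$$

where the upper bound is (2).

### 2.3 Proving the Inequality

We first bound the movement of a bounded martingale with small $L_1$ norm.

**Lemma 1** *Let $W$ be a random variable with $|W|\le1$ and $E|W|=p>0$, and let $W_t=E(W|\mathcal F_t)$. Then for all positive integers $n,m$,*

$$
\sum_{t=1}^nE|W_t-W_{t-m}|\le p\sqrt{6nm\ln(2/p)}.
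$$

**Proof for Lemma 1** Note that $|W_t|\le 1$ and $E|W_t|\le p\le 1$. Let $\phi(x)=\int_0^{|x|}\ln(1+s/p)\,ds$ and $h_t=E\phi(W_t)$. On $[-1,1]$ we have $0\le\phi(x)\le|x|\ln(2/p)$, so $0\le h_t\le p\ln(2/p)$. Since $\phi''(x)=1/(p+|x|)$, Taylor's formula gives

$$
\frac{(u-v)^2}{2(p+|u|+|v|)}\le\phi(u)-\phi(v)-\phi'(v)(u-v). \tag{3}
$$

Put $u=W_t$ and $v=W_{t-m}$. The right hand side has mean $h_t-h_{t-m}$, because $\phi'(W_{t-m})$ is bounded and $E(W_t|\mathcal F_{t-m})=W_{t-m}$. The denominator on the left has mean at most $6p$. So the Cauchy-Schwarz inequality gives $(E|W_t-W_{t-m}|)^2\le6p\,(h_t-h_{t-m})$. Applying Cauchy-Schwarz to the sum over $t$ and telescoping, we obtain

$$
\Big(\sum_{t=1}^nE|W_t-W_{t-m}|\Big)^2\le6np\sum_{t=1}^n(h_t-h_{t-m})=6np\sum_{j=0}^{m-1}(h_{n-j}-h_{-j})\le6nmp^2\ln(2/p).
$$

Q.E.D.

**Proof for Theorem 1** Let $p=P[|S|>n\varepsilon]$, which we may assume is positive. Take $W=\operatorname{sign}(S)\,I(|S|>n\varepsilon)$ and $W_t=E(W|\mathcal F_t)$. Then $E|W|=p$ and $n\varepsilon p\le E(WS)$. Since $E(W\rho_t)=E(W_t\rho_t)$ and $EW=EW_{t-m}$,

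$$
E[W(\rho_t-E\rho_t)]=E[(W_t-W_{t-m})\rho_t]+E\big[W_{t-m}\{E(\rho_t|\mathcal F_{t-m})-E\rho_t\}\big]. \tag{4}
$$

As $|W_t|,|W_{t-m}|\le1$, the first term on the right is at most $C\,E|W_t-W_{t-m}|+2E|\rho_t|I(|\rho_t|>C)$, and the second is at most $E|E(\rho_t|\mathcal F_{t-m})-E\rho_t|$. Averaging over $t$ and using Lemma 1, we obtain

$$
\varepsilon p\le Cp\sqrt{6m\ln(2/p)/n}+(D+2T). \tag{5}
$$

One of the two terms on the right is at least $\varepsilon p/2$. If it is the first, then $p\le2e^{-n\varepsilon^2/(24mC^2)}$. If it is the second, then $p\le(2D+4T)/\varepsilon$. Q.E.D.

## 3. Uniform Deviation

Covering arguments require a bound that holds simultaneously at finitely many parameter values. Let $\rho_{t,i}$, $i=1,\dots,\Gamma$, be the corresponding losses, each integrable and $\mathcal F_t$-measurable. Write $S_i=\sum_{t=1}^n(\rho_{t,i}-E\rho_{t,i})$, $\rho_t^*=\max_i|\rho_{t,i}|$, and

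$$
D^*=\frac1n\sum_{t=1}^nE\max_i\big|E(\rho_{t,i}|\mathcal F_{t-m})-E\rho_{t,i}\big|,\qquad
T^*=\frac1n\sum_{t=1}^nE\rho_t^*I(\rho_t^*>C).
$$

The argument of Section 2.3 gives the following extension, which is proved in the Appendix.

**Proposition 1** *For all $\varepsilon,C>0$ and positive integers $n,m$,*

$$
P\big[\max_i|S_i|>n\varepsilon\big]\le\max\left\{2\Gamma e^{-n\varepsilon^2/(24mC^2)},\ \frac{2D^*+4T^*}{\varepsilon}\right\}.
$$

A union bound, as in Jiang (2009, Section 3), would add up the $\Gamma$ dependence terms and the $\Gamma$ tail terms. The quantities $D^*$ and $T^*$ never exceed those sums. They are bounded independently of $\Gamma$ when the variables under the maxima have integrable envelopes over the parameter space.

## 4. Discussion

The proof above consists of the identity (4), the pointwise inequality (3), and a telescoping sum. The function $\phi$ is its only auxiliary choice, and it has a simple motivation. Using $x^2$ in its place would give the familiar bound $\sqrt{nmp}$ in Lemma 1, and hence only a Chebyshev-type tail. An exponential tail calls for the entropy $x\ln(x/p)$. Our $\phi$ is a smooth, even version of the entropy, which avoids the singularity at zero and treats both tails together.

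The earlier route to (1) is that of Jiang (2009), who credits de Jong and Woutersen (2004) for the three-term form and Davidson (1994, Chapter 16) for the mixingale technique. It has five stages:

1. Truncate the summands and split the deviation event into three events.
2. Write the truncated sum as $m$ martingales plus a remainder, and split again into $m+1$ events.
3. Apply the Azuma-Hoeffding inequality to each martingale. The proof of that inequality in turn uses Hoeffding's lemma, an induction on moment generating functions, and an optimized Chernoff bound for each tail.
4. Bound two of the other events by Markov's inequality, and exclude the last by assuming that the bound is at most one.
5. Convert the dependence term of the truncated variables back to that of the original ones.

Mendes and Lopes (2023) base a vector-valued, sub-Weibull version of the inequality on the same representation by $m$ martingales.

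A well-known alternative to the decomposition in stage 2 is to group the times $t$ by their residue modulo $m$; see, for example, Agarwal and Duchi (2013). Abélès, Clerico and Neu (2024) use blocking of this kind to reach an exponent of order $n/m$ for bounded losses whose conditional means are controlled almost surely. We therefore claim no novelty for that order. Grouping by residues gives the shortest route to (1) that we can assemble from existing arguments. It still requires truncated and recentered variables, $m$ martingales that must be recombined, the Azuma-Hoeffding argument, and a separate Markov bound for the remainder.

In comparison, the present proof never decomposes the sum into martingales or the event into subevents. Lemma 1 is about as long as a textbook proof of the Azuma-Hoeffding inequality alone, and it already covers every lag $m$, since the lag only changes the number of terms left after telescoping. All the other stages are replaced by (4). No truncated variables have to be introduced or recentered, because the martingale is built from the bounded variable $W$.

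The ingredients have precedents. The closest is Neyman (2013, Section 4.1 of the arXiv version), who acknowledges a suggestion of Kwapień. For use in repeated games, he bounds the one-step $L_1$ variation of a nonnegative martingale by applying Pinsker's inequality and telescoping the entropy. Lemma 1 adapts that argument to signed martingales and lag $m$, and the passage from (3) through Cauchy-Schwarz follows a standard proof of Pinsker's inequality. Deriving concentration from the entropy cost $\ln(1/p)$ of conditioning on an event is the idea behind Marton's (1986, 1996) method. Pairing a sum with the martingale of a test variable is the usual duality of martingale theory (see, e.g., Pisier, 1975). The contribution here is to combine these ideas through (4), so that dependence and unboundedness are absorbed in a single step. We have not found this proof of the triplex inequality in the literature.

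## Appendix A.

**Proof of Proposition 1** Let $A_i$ be the event that $i$ is the smallest index with $|S_i|>n\varepsilon$, and let $p_i=P(A_i)$. The probability to be bounded is $p=\sum_ip_i$, which we may assume is positive. Sums below run over the indices with $p_i>0$.

Put $W^i=\operatorname{sign}(S_i)I(A_i)$ and $W^i_t=E(W^i|\mathcal F_t)$. The events $A_i$ are disjoint, so $\sum_i|W^i_t|\le1$ for every $t$. Apply (4) to each pair $(W^i,\rho_{t,i})$, use $|\rho_{t,i}|\le C+\rho_t^*I(\rho_t^*>C)$, and sum over $i$ and $t$:

$$
n\varepsilon p\le\sum_iE(W^iS_i)\le C\sum_i\sum_{t=1}^nE|W^i_t-W^i_{t-m}|+nD^*+2nT^*.
$$

The function $\sqrt{\ln x}$ is concave and increasing on $[1,\infty)$. By Lemma 1 and Jensen's inequality with weights $p_i/p$, the double sum is at most

$$
\sum_ip_i\sqrt{6nm\ln(2/p_i)}\le p\sqrt{6nm\ln(2\Gamma/p)}.
$$

Hence $\varepsilon p\le Cp\sqrt{6m\ln(2\Gamma/p)/n}+(D^*+2T^*)$. One of the two terms on the right is at least $\varepsilon p/2$, and the two cases give the two entries of the maximum. Q.E.D.
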